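# On masking the training inputs of kernel regression with unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel predictor is assembled from its training inputs. Qin and Guo proposed to hide these inputs by releasing only summary statistics of public features. We determine how well the inputs can be hidden by any method that keeps the optimal learning rate. Leakage is measured by the mutual information between the predictor and the whole list of $m$ training inputs, given $n$ independent public unlabeled points.

Assume bounded labels, a source condition of order $0<r\le1$, and a uniform capacity condition of order $0<s\le1$. Put $D=m^{s/(2r+s)}$ and $\bar n=\min\{m,\max\{n,D\}\}$. In the worst case over kernels and distributions, the least leakage of a rate-optimal learner is $D\bar n^{-2r/s}$, up to an arbitrarily small power of $m$. Vanishing leakage needs no public data if $r/s>1/2$, needs polynomially many public points if $(\sqrt5-1)/4<r/s\le1/2$, and is impossible otherwise.

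The upper bound rests on a result about linear models. If all leverage scores are polynomially small, then independent bounded labels with unknown noise laws can be converted into an estimator that is Gaussian, with known covariance of optimal order, up to any prescribed polynomially small error.

**Keywords:** semi-supervised learning, empirical features, summary statistics, privacy protection, mutual information

**Mathematics Subject Classification 2020:** 68T05, 68Q32, 62G08, 62B15

## 1 Introduction

By the representer theorem, the output of kernel regularized least squares is a combination of kernel sections at the training inputs. Publishing this expansion publishes the inputs. Qin and Guo [20] addressed the problem with the algorithm LESS. It builds features from public unlabeled data, releases only their empirical correlations with the labels, and attains the minimax rate. Their work leaves open how much the release still says about the inputs, how much an optimal predictor has to say, and what unlabeled data contribute to the protection.

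We answer the last two questions, under the assumptions of Section 2.

- We introduce an algorithm, **MASS** (Masking Algorithm with Summary Statistics). It attains the minimax rate, and we bound the total information that it reveals about all the inputs together. The label noise may have any bounded law, unknown and varying with the input.
- We prove a lower bound with the same exponent for every rate-optimal algorithm and every amount of unlabeled data, in the worst case over kernels.
- We obtain thresholds, in smoothness and in the number of unlabeled points, for an optimal predictor to be asymptotically independent of its training inputs.

Let $X$ be a compact metric space and $K$ a Mercer kernel with $K(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. The private sample $\{(x_j,y_j)\}_{j=1}^m$ is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y|x]$. Its input part is $\mathbf x$. The public sample $\mathbf u=\{u_i\}_{i=1}^n$ is drawn from $\rho_X$, independently of the private sample.

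The *leakage* of a randomized algorithm with output $\hat f$ is the conditional mutual information
$$\mathcal L_\rho(\hat f)=I(\hat f;\mathbf x\mid\mathbf u).\tag{1}$$
Consider an observer who knows $\rho$, $\mathbf u$ and $\hat f$. By Pinsker's inequality, this observer cannot distinguish $\mathbf x$ from an independent sample of size $m$ with advantage above $\sqrt{\mathcal L_\rho/2}$.

For a set of inputs $\mathbf v$ and a function or label vector $h$ on it, put
$$L^{\mathbf v}h=\frac1{|\mathbf v|}\sum_{v\in\mathbf v}h(v)K_v,\qquad F_{\mathbf v}h=(L^{\mathbf v}+\eta I)^{-1}L^{\mathbf v}h .$$
Thus $F_{\mathbf v}$ is regularized least squares with parameter $\eta$. As in [20], the empirical features are the orthonormal eigenfunctions $\phi_i^{\mathbf u}$ of $L^{\mathbf u}$ on $\mathcal H_K$, with eigenvalues $\lambda^{\mathbf u}_1\ge\lambda_2^{\mathbf u}\ge\cdots$. The algorithm has an integer parameter $k\ge2$ and two regularization parameters $0<\eta\le\lambda\le1$. Let $N$ be the number of eigenvalues above $\lambda$, and $P_N$ the orthogonal projection onto the first $N$ features.

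**Randomizing the labels.** Let $\varphi$ be the standard normal density and $H_i$ the monic Hermite polynomials. These are linearly independent on $[-1,1]$. We can therefore fix bounded functions $\chi_1,\dots,\chi_k$, supported on $[-1,1]$, with
$$\int\chi_iH_l\,\varphi=\mathbb 1\{i=l\},\qquad 0\le l\le k.\tag{2}$$
Put $\beta_0=1$ and $\beta_i=20^i\,i!\,\chi_i$ for $i\ge1$, and let
$$\sigma=2+4\sum_{i=1}^k\|\chi_i\|_\infty\max\{1,\|\beta_{i-1}\|_\infty\},\qquad \tau=20\sigma .$$
Given a label $y\in[-1,1]$, a guess $\hat\mu\in[-1,1]$ of its mean, and an auxiliary number $w$, set $\tilde y=\hat\mu+\sigma z$, where $z$ has density
$$\varphi(z)\Big[1+\frac{y-\hat\mu}{\sigma}\sum_{i=1}^k\chi_i(z)\,\beta_{i-1}\Big(\frac{w-\hat\mu}{\tau}\Big)\Big].\tag{3}$$
The bracket lies in $[1/2,3/2]$, and (3) integrates to one by (2).

For vectors $\mathbf y,\hat\mu,\mathbf w$, do this independently in each coordinate. For a linear map $A$ with $\|A\|\le10$, define
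$$\mathsf G_A(\mathbf y,\hat\mu,\mathbf w)=A\tilde{\mathbf y}+\xi+\xi',\tag{4}$$
where $\xi\sim\mathsf N(0,\frac{\tau^2}2I-\sigma^2AA^T)$ and $\xi'\sim\mathsf N(0,\frac{\tau^2}2I)$ are drawn independently. A map of norm above $10$ is first replaced by zero.

**Algorithm MASS.** Take disjoint batches $B_0,\dots,B_{k+1}$ of the private sample, each of size $q=2\lfloor m/(2k+4)\rfloor$. Let $\mathbf y^t$ be the labels of $B_t$.

1. Truncate $F_{B_0}\mathbf y^0$ to $[-1,1]$. Let $\hat\mu^t$ be its values on $B_t$.
2. Draw $\mathbf w^1\sim\mathsf N(0,\tau^2I_q)$. For $t=1,\dots,k-1$, let $A_t$ send a label vector $\mathbf y$ on $B_t$ to the values of $F_{B_t}\mathbf y$ on $B_{t+1}$. Put $\mathbf w^{t+1}=\mathsf G_{A_t}(\mathbf y^t,\hat\mu^t,\mathbf w^t)$.
3. Split $B_k$ into halves $B'$ and $B''$. For a label vector $\mathbf y$ on $B_k$, define
$$\Phi\mathbf y=L^{B'}\mathbf y+(L^{\mathbf u}-L^{B'})F_{B''}\mathbf y,\qquad A_k=\sqrt q\,P_N(L^{\mathbf u}+\lambda I)^{-1/2}\Phi .\tag{5}$$
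Identify the range of $P_N$ with $\mathbb R^N$. Release the summary statistic $\mathbf d=\mathsf G_{A_k}(\mathbf y^k,\hat\mu^k,\mathbf w^k)$ and the predictor
$$\hat f=q^{-1/2}(L^{\mathbf u}+\lambda I)^{-1/2}\mathbf d=\sum_{i=1}^N\frac{d_i\,\phi_i^{\mathbf u}}{\sqrt{q(\lambda_i^{\mathbf u}+\lambda)}}.\tag{6}$$

**MASS without public data.** Use the inputs of $B_{k+1}$ in place of $\mathbf u$, take $\eta=\lambda$, and replace $P_N$ by $I$. Release only $\hat f$, through its coefficients in a fixed orthonormal basis of $\mathcal H_K$. Here a Gaussian vector whose covariance is not of trace class is understood as a random coefficient sequence. The series for $\hat f$ converges in mean square in $L^2_{\rho_X}$, because the inclusion of $\mathcal H_K$ is Hilbert–Schmidt. The inputs of $B_{k+1}$ count as private in (1).

Section 2 states the results. Section 3 discusses implementation and earlier work. Section 4 contains the proofs.

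## 2 Main Results

Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $Lh=\int h(x)K_x\,d\rho_X(x)$, and let $\mathcal N(t)=\mathsf{Trace}(L(L+tI)^{-1})$ be the effective dimension.

(A1) *There are $C_1\ge1$ and $0<s\le1$ such that $\langle K_x,(L+tI)^{-1}K_x\rangle_K\le C_1t^{-s}$ for all $t>0$ and $\rho_X$-almost all $x$.*

Integrating over $x$ gives $\mathcal N(t)\le C_1t^{-s}$, so (A1) is the uniform version of the usual capacity condition; compare [11]. It holds for every $K$ and $\rho_X$ with $s=C_1=1$.

(A2) *$f_\rho=L^rg_\rho$ for some $0<r\le1$ and $\|g_\rho\|_\rho\le1$.*

(A3) *$|y|\le1$ almost surely.*

We allow $r<1/2$, so $f_\rho$ need not lie in $\mathcal H_K$. Put
$$a=r/s,\qquad D=m^{\frac s{2r+s}},\qquad \bar n=\min\{m,\max\{n,D\}\}.$$

**Theorem 2.1.** *Assume (A1)–(A3). Let $0<\varepsilon<1$, $k=\lceil8(1+a)/\varepsilon\rceil$, $0<\eta\le\lambda\le1$ and $\eta^{-s}\le m^{1-\varepsilon}$. There are $C$ and $m_0$, depending only on $r,s,C_1,\varepsilon$, such that the following hold for $m\ge m_0$.*

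*(i) If $n\ge\eta^{-s}\log^2m$, then MASS satisfies*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le C\Big(\lambda^{2r}+\frac{\mathcal N(\lambda)}m\Big),\qquad \mathcal L_\rho(\hat f)\le C\lambda^{-s}\eta^{2r}.$$

*(ii) MASS without public data satisfies the same risk bound, and $\mathcal L_\rho(\hat f)\le C(\lambda^{2r-s}+\lambda^{-2s}/m)$.*

**Corollary 2.2.** *Assume (A1)–(A3), and let $0<\varepsilon\le2r/(2r+s)$ and $m\ge m_0$. For any $n\ge0$, put $n_\varepsilon=\max\{D,\min\{n/\log^2m,\,m^{1-\varepsilon}\}\}$. One of the two versions of MASS satisfies*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le Cm^{-\frac{2r}{2r+s}},\qquad \mathcal L_\rho(\hat f)\le C\,D\,n_\varepsilon^{-2a}.$$

This risk is the classical minimax rate [6, 11]. We call an algorithm *rate-optimal* if it attains this rate with some constant. No such algorithm has a better leakage exponent.

**Theorem 2.3.** *Let $0<r,s\le1$ and $C_0\ge1$. There are $c>0$ and $m_0$, depending only on $r,s,C_0$, with the following property. For all $m\ge m_0$ and $n\ge0$ there is a kernel on a finite set such that, if $\mathcal P$ is the class of distributions satisfying (A1)–(A3) with $C_1=1$, then every algorithm with*
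$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho\|^2_\rho\le C_0m^{-\frac{2r}{2r+s}}$$
*has*
$$\sup_{\rho\in\mathcal P}\mathcal L_\rho(\hat f)\ge c\,D\,\bar n^{-2a}.$$

The two bounds agree up to a constant when $n\le D$, up to a power of $\log m$ when $n\le m^{1-\varepsilon}$, and up to $O(m^{2a\varepsilon})$ in all cases. Comparing exponents gives the following thresholds.

**Corollary 2.4.** *Fix $r,s,C_1$. Say that masking is possible if some rate-optimal algorithm has leakage tending to zero, uniformly over kernels and distributions satisfying (A1)–(A3).*

1. *If $a>1/2$, masking is possible with $n=0$.*
2. *If $\frac{\sqrt5-1}4<a\le\frac12$ and $n=\lfloor m^\gamma\rfloor$, masking is possible if and only if $\gamma>\frac1{2a(2a+1)}$.*
3. *If $a\le\frac{\sqrt5-1}4$, masking is impossible for every choice of $n$.*

**Remark 2.5.** The upper bound also applies under the weaker capacity condition of [20]. Suppose that $\mathcal N(t)=O(t^{-s_0})$ with $0<s_0\le1$, that (A2) holds with $r\ge1/2$, that (A3) holds, and that $n\ge m$. Apply Theorem 2.1(i) with $s=1$, $\lambda=m^{-1/(2r+s_0)}$, $\eta=m^{\varepsilon-1}$ and small $\varepsilon$. MASS then attains the learning rate of LESS, with leakage $O(m^{1/(2r+s_0)-2r(1-\varepsilon)})=o(1)$.

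Step 2 of the algorithm has a consequence that involves no kernels.

**Theorem 2.6.** *For $0<\varepsilon<1$ and $b>0$ there are $C$ and $m_0$ such that the following holds. Let $\mathbb X$ be a matrix of full column rank with $m\ge m_0$ rows, and suppose that the diagonal entries of $\mathbb X(\mathbb X^T\mathbb X)^{-1}\mathbb X^T$ are at most $m^{-\varepsilon}$. There is a randomized estimator $\hat\theta$ such that, whenever $y_1,\dots,y_m\in[-1,1]$ are independent and $\mathbb E\mathbf y=\mathbb X\theta$,*
$$\mathrm{KL}\big(\mathrm{Law}(\hat\theta)\,\big\|\,\mathsf N(\theta,C(\mathbb X^T\mathbb X)^{-1})\big)\le m^{-b}.$$

The dimension may be of order $m^{1-\varepsilon}$, and the $m$ noise laws may all be different and unknown.

## 3 Discussions and Comparisons

### 3.1 Details for the implementations

In terms of Gram matrices, $A_t=\mathbb K_{B_{t+1},B_t}(\mathbb K_{B_t,B_t}+q\eta I)^{-1}$ for $t<k$. With $h=F_{B''}\mathbf y$, the last map is
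$$(A_k\mathbf y)_i=\sqrt{\frac q{\lambda_i^{\mathbf u}+\lambda}}\Big[\frac2q\sum_{j\in B'}(y_j-h(x_j))\phi_i^{\mathbf u}(x_j)+\frac1n\sum_{l=1}^nh(u_l)\phi_i^{\mathbf u}(u_l)\Big].$$
Density (3) can be sampled by rejection from $\varphi$. So MASS with public data needs only kernel evaluations, matrix operations and scalar sampling. Its predictor is a combination of the public sections $K_{u_l}$. The version without public data samples a Gaussian process, and we make no claim about its computational cost.

The statistic of LESS depends on the inputs in two ways. First, its conditional mean involves $L^{\mathbf x}f_\rho$. The correction in (5) moves this average onto the public points, except for the part of $f_\rho$ that is not resolved at scale $\eta$.

Second, its conditional covariance and higher cumulants depend on the inputs and on the unknown noise laws. Randomizing a binary label by itself produces a law that is affine in the mean $\mu$, whereas Gaussian moments involve higher powers of $\mu$. In (3), the auxiliary observation supplies those powers. It may be twenty times noisier than the randomized label, and this slack pays for moving from one batch to the next. Errors in the auxiliary observation leave the mean of the randomized label unchanged, and are therefore damped at each move.

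### 3.2 Related work and scope

Differentially private kernel methods [9, 13] limit the effect of one record. Recent work studies this property for Gaussian process posterior samples [17], and studies the cost of stability in regression [8]. The quantity (1) concerns all inputs jointly, and is not comparable with differential privacy. It is a distributional guarantee, in the spirit of [14]. It allows side information about the inputs, but not about the realized label noise. When the labels are functions of the inputs, it covers the entire sample. Information about the entire labeled sample, and independence from it, are studied in [2, 10, 24]. The accuracy of regression from summary statistics and a reference sample is studied in [15]. We know of no earlier sharp bound for (1).

Asymptotic equivalence theory compares regression with Gaussian experiments, for specified noise families and sufficiently smooth functions [12, 21]. Rejection kernels and their extensions convert specified distributions into approximately Gaussian ones [3, 16], and (3) belongs to this family of constructions. Theorem 2.6 gives up a constant factor in variance. In return it allows unknown noise laws, nearly linear dimension, and any polynomial accuracy.

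Several other ingredients are borrowed. The correction in (5) is the difference estimator of survey sampling [7], also used in prediction-powered inference [1]. The sequential coupling in Lemma 4.2 is the one used for transportation inequalities [22]. The lower bound adapts fingerprinting and score attacks [4, 5], with a mixed derivative in the regression function and the marginal distribution.

Unlike LESS, MASS is not a sum of contributions from single records. It assumes that one party holds the labeled sample. Its constants are large and have not been optimized. The lower bound is a worst-case statement, and particular kernels may permit less leakage.

## 4 Proofs of the Main Theorems

We use the following forms of the operator Bernstein inequality [18] and of Pinelis' inequality [19].

**Lemma 4.1.** *Let $\psi,\psi_1,\dots,\psi_l$ be independent and identically distributed in a separable Hilbert space. The following hold with absolute constants $c,C>0$.*

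1. *If $\|\psi\|^2\le U$, $U\ge1$ and $\|\mathbb E\psi\otimes\psi\|\le1$, then $\|\frac1l\sum\psi_i\otimes\psi_i-\mathbb E\psi\otimes\psi\|\le\frac12$, except with probability $CUe^{-cl/U}$.*
2. *If $\|\psi\|\le U$ and $\mathbb E\|\psi\|^2\le V$, then $\|\frac1l\sum\psi_i-\mathbb E\psi\|\le t$, except with probability $2e^{-clt^2/(V+Ut)}$.*

### 4.1 One randomization step

**Lemma 4.2.** *Let $y_1,\dots,y_q\in[-1,1]$ be independent with mean vector $\mu$. Let $\hat\mu\in[-1,1]^q$ be fixed, and let $\mathbf w$ be independent of $\mathbf y$. Suppose that $\|A\|\le10$ and that the columns of $A$ have squared norms at most $\ell$. Put*
$$\mathcal E=\mathrm{KL}(\mathrm{Law}(\mathbf w)\|\mathsf N(\mu,\tau^2I)),\qquad \Pi=\sum_j|\mu_j-\hat\mu_j|^{2k}.$$
*On a suitable probability space,*
$$\mathsf G_A(\mathbf y,\hat\mu,\mathbf w)=A\mu+\mathbf g+\xi'+\mathbf e,\qquad \mathbb E\|\mathbf e\|^2\le C_k\big(\ell(\mathcal E+\Pi)+q^2\ell^{k/4}\big),\tag{7}$$
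*where $\mathbf g\sim\mathsf N(0,\frac{\tau^2}2I)$ and $\xi'$ is independent of $(\mathbf g,\mathbf e)$. For every vector $\nu$,*
$$\mathrm{KL}\big(\mathrm{Law}(\mathsf G_A(\mathbf y,\hat\mu,\mathbf w))\,\|\,\mathsf N(\nu,\tau^2I)\big)\le\tau^{-2}\,\mathbb E\|\mathbf e+A\mu-\nu\|^2.\tag{8}$$

*Proof.* Constants in this proof depend only on $k$. Put $t_j=(\mu_j-\hat\mu_j)/\sigma$, so that $|t_j|\le2/\sigma\le1$. Define the density
$$\pi_j(z)=\varphi(z)\Big[1+\sum_{i=1}^kt_j^i\chi_i(z)\Big]\ge\varphi(z)/2 .$$
By (2), $\int H_i\pi_j=t_j^i$ for $0\le i\le k$. Hence $\pi_j$ has the same first $k$ moments as $\mathsf N(t_j,1)$.

*An exact auxiliary vector.* The identity $e^{tz-t^2/2}=\sum_lH_l(z)t^l/l!$ and (2) give
$$\int\chi_i(z)\varphi(z-t)\,dz=t^i/i!+O(|t|^{k+1}),\qquad |t|\le1.$$
If $\mathbf w\sim\mathsf N(\mu,\tau^2I)$, then $(w_j-\hat\mu_j)/\tau\sim\mathsf N(t_j/20,1)$. So $\beta_i((w_j-\hat\mu_j)/\tau)$ has mean $t_j^i+O(|t_j|^{k+1})$. In this case the variables $z_j$ drawn from (3) are independent, with laws $\pi'_j$ satisfying
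$$\mathrm{TV}(\pi_j',\pi_j)\le C|t_j|^k.\tag{9}$$

*The actual auxiliary vector.* Let $p_j$ be the conditional law of $z_j$ given $z_1,\dots,z_{j-1}$. Pinsker's inequality, the chain rule and data processing give
$$2\sum_j\mathbb E\,\mathrm{TV}(p_j,\pi'_j)^2\le\mathrm{KL}\Big(\mathrm{Law}(z)\,\Big\|\,\bigotimes_j\pi_j'\Big)\le\mathcal E.\tag{10}$$
The mean of (3) is $(y-\hat\mu)/\sigma$ for every $w$. Since $y_j$ is independent of $z_1,\dots,z_{j-1}$, the mean of $p_j$ is exactly $t_j$.

Let $z_j^*$ be the image of $z_j$ under the increasing map that transports $p_j$ to $\pi_j$. Then the $z_j^*$ are independent with laws $\pi_j$, and the $z_j-z_j^*$ are martingale differences. Both densities equal $\varphi$ outside $[-1,1]$ and are at least $\varphi(1)/2$ inside. Therefore $|z_j-z_j^*|\le C\,\mathrm{TV}(p_j,\pi_j)$. Orthogonality of martingale differences, (9) and (10) yield
$$\mathbb E\|A(z-z^*)\|^2\le\ell\sum_j\mathbb E(z_j-z_j^*)^2\le C\ell(\mathcal E+\Pi).\tag{11}$$

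*From matching moments to a Gaussian law.* Put $V=\sigma A(z^*-t)+\xi$. If $z^*-t$ is replaced by a standard normal vector, then $V$ has law $\mathsf N(0,\frac{\tau^2}2I)$. We make this replacement one coordinate at a time.

The vector $\xi$ has an independent $\mathsf N(0,\sigma^2I)$ summand. So the cost in total variation of replacing coordinate $j$ is at most the distance between the laws of $\alpha(z_j^*-t_j)+G$ and $\alpha G'+G$. Here $G,G'$ are independent standard normal variables, and $\alpha\le\min\{10,\sqrt\ell\}$ is the norm of column $j$. Expand the translates of $\varphi$ to order $k$ in $L^1$. The first $k$ moments agree, so this distance is at most $C\alpha^{k+1}$. Consequently
$$\mathrm{TV}\big(\mathrm{Law}(V),\mathsf N(0,\tfrac{\tau^2}2I)\big)\le Cq\ell^{k/2}.$$

The component of $V$ orthogonal to the range of $A$ is independent of the rest and already has the required law. On the range, whose dimension is at most $q$, both laws have fourth moment at most $Cq^2$. A maximal coupling and the Cauchy–Schwarz inequality give a Gaussian vector $\mathbf g$ with $\mathbb E\|V-\mathbf g\|^2\le Cq^{3/2}\ell^{k/4}$. Since $A\tilde{\mathbf y}+\xi=A\mu+V+\sigma A(z-z^*)$, this and (11) prove (7).

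For (8), compare with $\nu+\mathbf g+\xi'$, condition on $(\mathbf g,\mathbf e)$, and use the joint convexity of relative entropy. □

### 4.2 The upper bound

Assume the hypotheses of Theorem 2.1. The two versions of MASS are treated together, with $\mathbf u$ denoting the inputs of $B_{k+1}$ in the second. For large $m$, every set of inputs used by the algorithm has at least $\eta^{-s}\log^2m$ points. Constants may depend on $r,s,C_1,\varepsilon$. A quantity is *negligible* if it decays faster than every power of $m$.

Put $f_t=(L+tI)^{-1}Lf_\rho$ and $\|h\|_{(t)}=\|(L+tI)^{-1/2}h\|_K$. Recall that $\|h\|_\rho=\|L^{1/2}h\|_K$ on $\mathcal H_K$. The spectral theorem and (A2) give
$$\|f_t-f_\rho\|_\rho\le t^r,\qquad\|f_t\|_{(t)}\le t^{r-1}.\tag{12}$$
For fixed $h\in L^2_{\rho_X}$ and a sample $\mathbf v$ from $\rho_X$, (A1) gives
$$\mathbb E\|(L^{\mathbf v}-L)h\|_{(t)}^2\le C_1t^{-s}\|h\|_\rho^2/|\mathbf v|.\tag{13}$$

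Call $\mathbf v$ *regular* if
$$\tfrac12(L+\eta I)\preceq L^{\mathbf v}+\eta I\preceq\tfrac32(L+\eta I).$$
The same inequalities then hold with $\lambda$ in place of $\eta$. For a batch or half batch $B$, we have $F_Bf_\rho-f_\eta=(L^B+\eta I)^{-1}(L^B-L)(f_\rho-f_\eta)$. Thus (12) and (13) imply
$$\mathbb E\big[\mathbb 1\{B\text{ regular}\}\,\|F_Bf_\rho-f_\eta\|_\rho^2\big]\le C\eta^{2r-s}/q\le C\eta^{2r}.\tag{14}$$

**Lemma 4.3.** *There is an event $\Omega$, determined by the inputs and with a complement of negligible probability, on which the following hold. The sets $\mathbf u,B_0,\dots,B_k,B',B''$ are regular, and $\|A_t\|\le10$ for all $t$. The squared column norms of $A_t$ are at most $Cm^{-\varepsilon}$ for $t<k$, and at most $C\lambda^{-s}/q$ for $t=k$.*

*Proof.* Regularity follows from Lemma 4.1(1) with $\psi=(L+\eta I)^{-1/2}K_x$. For regular $\mathbf v,\mathbf v'$ we have $L^{\mathbf v'}\preceq3(L^{\mathbf v}+\eta I)$. Hence the root mean square of $F_{\mathbf v}\mathbf y$ on $\mathbf v'$ is at most $\sqrt3$ times that of $\mathbf y$ on $\mathbf v$. This gives $\|A_t\|\le\sqrt3$ for $t<k$. Bounding the three terms of (5) separately gives $\|A_k\|\le\sqrt2(\sqrt3+\sqrt3+3)<10$.

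For $t<k$, column $j$ has squared norm at most
$$\tfrac3q\langle K_{x_j},(L^{B_t}+\eta I)^{-1}K_{x_j}\rangle_K\le6C_1\eta^{-s}/q\le Cm^{-\varepsilon}.$$
The columns of $A_k$ indexed by $B'$ have squared norm at most $8C_1\lambda^{-s}/q$. For $j\in B''$, the squared norm is at most
$$\tfrac8q\|(L^{\mathbf u}-L^{B'})h_j\|^2_{(\lambda)},\qquad h_j=(L^{B''}+\eta I)^{-1}K_{x_j}.$$
Condition on a regular $B''$. Then $\|h_j\|_\rho^2\le4C_1\eta^{-s}$, and $|h_j|\le2C_1\eta^{-s}$ almost everywhere. Apply Lemma 4.1(2) to $\psi=h_j(x)(L+\lambda I)^{-1/2}K_x$, with $U=C\lambda^{-s/2}\eta^{-s}$ and $V=C\lambda^{-s}\eta^{-s}$. For $\mathbf v=\mathbf u$ and $\mathbf v=B'$, it gives $\|(L^{\mathbf v}-L)h_j\|_{(\lambda)}\le\lambda^{-s/2}$, except with probability $2e^{-c\log^2m}$. A union bound over $j$ finishes the proof. □

Let $\mathcal F$ be generated by all the inputs, including $\mathbf u$, and by the labels of $B_0$. Define
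$$\Phi^*=Lf_\rho+(L^{\mathbf u}-L)f_\eta,\qquad\mathbf d^*=\sqrt q\,P_N(L^{\mathbf u}+\lambda I)^{-1/2}\Phi^* .$$
These depend only on $\rho$ and $\mathbf u$.

**Lemma 4.4.** *On a suitable probability space,*
$$\mathbf d=\mathbf d^*+\mathbf g+\xi'+\mathbf e^*,\qquad\mathbb E\|\mathbf e^*\|^2\le C\lambda^{-s}\eta^{2r}.\tag{15}$$
*Given $\mathcal F$, both $\mathbf g$ and $\xi'$ have law $\mathsf N(0,\frac{\tau^2}2I)$, and $\xi'$ is independent of $(\mathbf g,\mathbf e^*)$. Outside $\Omega$, $\mathbb E[\|\mathbf e^*\|^2|\mathcal F]$ is bounded by a fixed power of $m$.*

*Proof.* Let $\mu^t$ be the values of $f_\rho$ on $B_t$. Given $\mathcal F$, the labels $\mathbf y^t$ are independent of one another and of $\mathbf w^t$. Let $\mathcal E_t$ and $\Pi_t$ be the corresponding quantities of Lemma 4.2, computed conditionally on $\mathcal F$.

Given the inputs and on $\Omega$, the value of $F_{B_0}(\mathbf y^0-f_\rho)$ at an input point is a weighted sum of independent, centered, bounded variables. The squared weights sum to at most $2C_1\eta^{-s}/q$. Its $2k$-th moment is therefore at most $Cm^{-\varepsilon k}$. Because of the truncation in Step 1,
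$$|\mu_j-\hat\mu_j|\le\min\{2,|(F_{B_0}f_\rho-f_\rho)(x_j)|\}+|F_{B_0}(\mathbf y^0-f_\rho)(x_j)|.$$
Our choice of $k$ ensures that
$$q^2m^{-\varepsilon k/4}\le m^{-2a}\le\eta^{2r}.\tag{16}$$
Together with (12) and (14), these bounds give
$$\mathbb E[\mathbb 1_\Omega\Pi_t]\le Cq\eta^{2r}\quad(t\le k),\qquad \mathbb E[\mathbb 1_\Omega\|A_t\mu^t-\mu^{t+1}\|^2]\le Cq\eta^{2r}\quad(t<k).$$

We have $\mathcal E_1\le q$. On $\Omega$, Lemma 4.2 gives
$$\mathcal E_{t+1}\le Cm^{-\varepsilon}(\mathcal E_t+\Pi_t)+Cq^2m^{-\varepsilon k/4}+C\|A_t\mu^t-\mu^{t+1}\|^2.\tag{17}$$
Iterating $k-1$ times, we obtain
$$\mathbb E[\mathbb 1_\Omega\mathcal E_k]\le Cq\,(m^{-\varepsilon(k-1)}+\eta^{2r})\le Cq\eta^{2r}.$$
Now apply (7) to $A_k$, with $\ell=C\lambda^{-s}/q\le Cm^{-\varepsilon}$. By (16), the resulting error satisfies $\mathbb E[\mathbb 1_\Omega\|\mathbf e\|^2]\le C\lambda^{-s}\eta^{2r}$.

It remains to compare the means. With $\bar f=F_{B''}f_\rho$, direct expansion shows that
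$$\Phi\mu^k-\Phi^*=(L^{B'}-L)(f_\rho-\bar f)+(L^{\mathbf u}-L)(\bar f-f_\eta).$$
The function $\bar f$ is independent of $B'$ and $\mathbf u$. By (12)–(14) and $|\mathbf u|\ge\eta^{-s}$,
$$\mathbb E[\mathbb 1_\Omega\|A_k\mu^k-\mathbf d^*\|^2]\le Cq\lambda^{-s}\Big(\frac{\eta^{2r}}q+\frac{\eta^{2r-s}}{q|\mathbf u|}\Big)\le C\lambda^{-s}\eta^{2r}.$$
Set $\mathbf e^*=\mathbf e+A_k\mu^k-\mathbf d^*$ on $\Omega$.

Outside $\Omega$, the map $A_k$ actually used still has norm at most $10$. Take $\mathbf g=\sigma A_kG+\xi$, with an independent standard normal vector $G$. Then $\mathbb E[\|\mathbf e^*\|^2|\mathcal F]\le C(q+\|\mathbf d^*\|^2)$. This is bounded by a power of $m$, since $\lambda\ge\eta\ge m^{-1/s}$. Its contribution to (15) is negligible. □

*Proof of Theorem 2.1.* Outside $\Omega$, all conditional expectations and divergences below are bounded by a fixed power of $m$. So it suffices to estimate them on $\Omega$.

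*Risk.* Put $f^{\mathbf u}=(L^{\mathbf u}+\lambda I)^{-1}\Phi^*$. By (6) and (15),
$$\hat f-P_Nf^{\mathbf u}=q^{-1/2}(L^{\mathbf u}+\lambda I)^{-1/2}(\mathbf g+\xi'+\mathbf e^*).$$
On $\Omega$, the operator $L^{1/2}(L^{\mathbf u}+\lambda I)^{-1/2}$ has squared norm at most $2$ and squared Hilbert–Schmidt norm at most $2\mathcal N(\lambda)$. The mean square of this difference in $L^2_{\rho_X}$ is thus at most
$$C(\mathcal N(\lambda)+\lambda^{-s}\eta^{2r})/q\le C(\mathcal N(\lambda)/m+\lambda^{2r}).$$

Next, $f^{\mathbf u}-f_\lambda=(L^{\mathbf u}+\lambda I)^{-1}(L^{\mathbf u}-L)(f_\eta-f_\lambda)$. Since $P_N$ commutes with $L^{\mathbf u}$, (12) and (13) give
$$\mathbb E[\mathbb 1_\Omega\|P_N(f^{\mathbf u}-f_\lambda)\|_\rho^2]\le C\lambda^{2r-s}/|\mathbf u|\le C\lambda^{2r}.$$
Finally, on $\Omega$,
$$\|(I-P_N)f_\lambda\|_\rho\le\|(L+\lambda I)^{1/2}(I-P_N)\|^2\,\|f_\lambda\|_{(\lambda)}\le4\lambda^r .$$
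With (12), these estimates prove the risk bound for both versions.

*Leakage in (i).* The law $\mathsf N(\mathbf d^*,\tau^2I)$ does not depend on the private sample. Arguing as for (8),
$$\mathcal L_\rho(\hat f)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf d|\mathcal F)\,\|\,\mathsf N(\mathbf d^*,\tau^2I)\big)\le\tau^{-2}\mathbb E\|\mathbf e^*\|^2\le C\lambda^{-s}\eta^{2r}.$$

*Leakage in (ii).* Now $\eta=\lambda$, so $f^{\mathbf u}=f_\lambda$. Take the polar decomposition
$$J=(L+\lambda I)^{1/2}(L^{\mathbf u}+\lambda I)^{-1/2}=\Sigma^{1/2}O,$$
where $O$ is orthogonal and $\Sigma=JJ^T$. Then
$$\hat f=f_\lambda+q^{-1/2}(L+\lambda I)^{-1/2}(J\mathbf e^*+J\mathbf g+J\xi').$$
Compare this with $f_\lambda+q^{-1/2}(L+\lambda I)^{-1/2}(O\mathbf g+\xi')$, whose conditional law given $\mathcal F$ depends only on $\rho$. Conditioning on $(\mathbf g,\mathbf e^*)$ and using convexity bounds the relative entropy by
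$$\tfrac12\mathsf{Trace}(\Sigma-I-\log\Sigma)+\tau^{-2}\,\mathbb E\big[\|J\mathbf e^*+(\Sigma^{1/2}-I)O\mathbf g\|^2\,\big|\,\mathcal F\big].$$
On $\Omega$, the spectrum of $\Sigma$ lies in $[2/3,2]$. The last expression is then at most $C\|\Sigma^{-1}-I\|_{\mathsf{HS}}^2+C\,\mathbb E[\|\mathbf e^*\|^2|\mathcal F]$. Outside $\Omega$ it is polynomially bounded, because the spectrum lies in $[\lambda/2,2/\lambda]$ and $\|\Sigma^{-1}-I\|_{\mathsf{HS}}\le2/\lambda$.

The operator $\Sigma^{-1}-I$ is the centered average of $q$ independent rank-one operators of norm at most $C_1\lambda^{-s}$. Hence $\mathbb E\|\Sigma^{-1}-I\|_{\mathsf{HS}}^2\le C_1^2\lambda^{-2s}/q$. With (15), this proves (ii). □

*Proof of Corollary 2.2.* Take $\lambda=D^{-1/s}$, so that $\lambda^{2r}=D^{-2a}=D/m$. If $n_\varepsilon>D$, use (i) with $\eta=n_\varepsilon^{-1/s}$. Otherwise use (ii). □

*Proof of Theorem 2.6.* After a change of coordinates, $\mathbb X^T\mathbb X=I$ and all rows have squared norm at most $m^{-\varepsilon}$. Let $k=\lceil4(b+3)/\varepsilon\rceil$. Assign the rows independently and uniformly to $k+1$ blocks $\mathbb X_0,\dots,\mathbb X_k$, and put $G_t=\mathbb X_t^T\mathbb X_t$. By the matrix Chernoff inequality [23], the bounds
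$$\tfrac12I\preceq(k+1)G_t\preceq\tfrac32I,\qquad 0\le t\le k,$$
fail with probability at most $2m(k+1)e^{-cm^\varepsilon/(k+1)}$. Fix a partition for which they hold.

Obtain $\hat\mu$ by least squares on block $0$, followed by truncation. Run the recursion of MASS with
$$A_t=\mathbb X_{t+1}G_t^{-1}\mathbb X_t^T\quad(t<k),\qquad A_k=(k+1)^{-1/2}G_k^{-1}\mathbb X_k^T .$$
These maps have norm at most $\sqrt3$ and squared column norms at most $Cm^{-\varepsilon}$. They satisfy $A_t\mu^t=\mu^{t+1}$ and $A_k\mu^k=\theta/\sqrt{k+1}$. As before, $\mathbb E\Pi_t\le Cm^{1-\varepsilon k}$.

Thus (17) holds without its last term, with $m$ in place of $q$, and it also holds for the final step. The output $\mathbf d$ therefore has expected conditional relative entropy at most $Cm^{2-\varepsilon k/4}\le m^{-b}$ with respect to $\mathsf N(\theta/\sqrt{k+1},\tau^2I)$. Convexity removes the conditioning. Take $\hat\theta=\sqrt{k+1}\,\mathbf d$, so that the constant in the theorem is $(k+1)\tau^2$. □

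### 4.3 The lower bound

Set
$$c_1=4^{-1/s},\qquad c_2=\tfrac12(c_1^2/2)^{r/2},\qquad\Delta^2=10^5C_0\,m^{-\frac{2r}{2r+s}}.$$
Let $0<\delta<1/16$ be a small constant, to be chosen in terms of $r,s,C_0$. Put
$$d=\big\lfloor\delta^{1-s/2}(c_2/\Delta)^{1/a}\big\rfloor,\qquad M=\Big\lceil\frac{\bar n+d}{\delta d}\Big\rceil,\qquad p=dM,\qquad b=c_2(\delta/p)^a .$$
For fixed $\delta$ and large $m$, we have $d\asymp m\Delta^2\asymp D$, $p\asymp\bar n$ and $\Delta+b\le1/2$. Moreover,
$$p\ge\bar n/\delta,\qquad M\ge1/\delta,\qquad b\le2^a\delta^{r/2}\Delta,\qquad m\Delta^2\delta/d\le C_2\delta^{s/2},\tag{18}$$
where $C_2$ does not depend on $\delta$.

The input space consists of $p$ *active* points, arranged in $d$ rows of length $M$, together with a twin $x'$ for each active point $x$. The kernel vanishes if either argument is a twin. On active points, let
$$K(x,\tilde x)=k_1\mathbb 1\{x,\tilde x\text{ in the same row}\}+k_2\mathbb 1\{x=\tilde x\},$$
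where $k_1=c_1(\delta/d)^{1/s-1}$ and $k_2=c_1(\delta/p)^{1/s-1}$. Note that $K(x,x)\le1$.

For parameters $v_x\in[\delta,1]$, $|\theta_i|\le\Delta$ and $|\zeta_x|\le1$, define
$$\rho_X(x)=\frac{v_x}{2p},\qquad\rho_X(x')=\frac{2-v_x}{2p},\qquad f(x)=\theta_{i(x)}+b\zeta_x,\qquad f(x')=0,$$
where $i(x)$ is the row of $x$. Labels take the values $\pm1$ with conditional mean $f$.

**Lemma 4.5.** *All these distributions belong to $\mathcal P$.*

*Proof.* The quantity in (A1) equals $\sup\{h(x)^2:\|h\|_\rho^2+t\|h\|_K^2\le1\}$. It vanishes at twins. At active points it can only increase if every active mass is lowered to $\delta/(2p)$.

For the lowered measure, the eigenvalues $\lambda_l$ are $\frac\delta{2p}(Mk_1+k_2)$, with multiplicity $d$, and $\frac{\delta}{2p}k_2$, with multiplicity $p-d$. By symmetry, the quantity in (A1) is then
$$\frac2\delta\sum_l\frac{\lambda_l}{\lambda_l+t}\le\frac2\delta\,t^{-s}\sum_l\lambda_l^s\le4(c_1/2)^st^{-s}\le t^{-s}.$$

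For (A2), write $f=f_1+f_2$, with $f_1(x)=\theta_{i(x)}$ and $f_2(x)=b\zeta_x$ on active points. There $L^{-1}h=(\mathbb K^{-1}h)/\rho_X$, where $\mathbb K$ is the Gram matrix. Since $\mathbb Kf_1=(Mk_1+k_2)f_1$ and $\mathbb K\succeq k_2I$,
$$\|L^{-1}f_1\|_\rho\le\frac{\sqrt{2\delta}}{c_1}\,\Delta\,(d/\delta)^{1/s},\qquad\|L^{-1}f_2\|_\rho\le\frac{\sqrt{2\delta}}{c_1}\,b\,(p/\delta)^{1/s}.$$
The inequality $\|L^{-r}h\|_\rho\le\|h\|_\rho^{1-r}\|L^{-1}h\|_\rho^r$ now gives
$$\|L^{-r}f\|_\rho\le\frac{\delta^{r/2}}{2c_2}\big(\Delta(d/\delta)^a+b(p/\delta)^a\big)\le1.\qquad\square$$

Draw all parameters independently, as follows.

- $\theta_i$ has density $\Delta^{-1}\cos^2(\pi\theta/(2\Delta))$ on $[-\Delta,\Delta]$. Its Fisher information is $\pi^2/\Delta^2$.
- $\zeta_x$ is uniform on $[-1,1]$.
- $v_x=\delta$ with probability $1/16$, and otherwise $v_x$ is uniform on $[\delta,1]$.

Expectations now include this prior. Fix an algorithm satisfying the risk bound of Theorem 2.3. Let $\hat\theta_i$ be a median of the values of $\hat f$ on row $i$, truncated to $[-\Delta,\Delta]$. The function $Q_i=\mathbb E[\hat\theta_i|f,v,\mathbf u]$ is a polynomial in $(f,v)$. Define the *influence* of an active point by
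$$\alpha_x=\partial Q_{i(x)}/\partial f(x).$$
Sums over $x$ below run over active points. The next lemma says that the total influence is large and cannot be carried by a set of small mass.

**Lemma 4.6.** *If $\delta$ is small enough, the following holds for large $m$. Whenever the $c_x$ are functions of the parameters and of $\mathbf u$ with $\mathbb E\sum_xc_x^2\rho_X(x)\le400\delta$,*
$$\mathbb E\sum_x(1-c_x)\alpha_x\ge d/2 .$$

*Proof.* Call a row bad if more than $M/4$ of its points have $v_x<1/16$. Each point has this property with probability at most $1/8$. By Chebyshev's inequality, a row is bad with probability at most $16/M$.

In any row, at least half of the points satisfy $|\hat f(x)-\theta_i|\ge|\hat\theta_i-\theta_i|$. If the row is not bad, these points have total mass at least $1/(128d)$. Hence
$$\frac1d\sum_i\mathbb E(\hat\theta_i-\theta_i)^2\le256\big(C_0m^{-\frac{2r}{2r+s}}+b^2\big)+\frac{64\Delta^2}M\le\frac{\Delta^2}{100},$$
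where the last step uses (18) and small $\delta$.

The influences in row $i$ sum to $\partial Q_i/\partial\theta_i$. Integration by parts in $\theta_i$ gives
$$\big|\mathbb E[\partial Q_i/\partial\theta_i]-1\big|\le\frac\pi\Delta\big(\mathbb E(\hat\theta_i-\theta_i)^2\big)^{1/2}.$$
Therefore $\mathbb E\sum_x\alpha_x\ge(1-\pi/10)d\ge2d/3$.

Differentiating the likelihood of the labels shows that $\sum_{i(x)=i}c_x\alpha_x$ is the conditional expectation, given the parameters and $\mathbf u$, of
$$\hat\theta_i\sum_{j:\,x_j\text{ in row }i}\frac{c_{x_j}y_j}{1+y_jf(x_j)} .$$
The sum is centered, with variance at most $2m\sum_{i(x)=i}c_x^2\rho_X(x)$. By the Cauchy–Schwarz inequality and (18),
$$\mathbb E\Big|\sum_xc_x\alpha_x\Big|\le\Delta\sqrt{800\,md\delta}\le d\sqrt{800\,C_2\delta^{s/2}}\le d/6$$
for small $\delta$. □

*Proof of Theorem 2.3.* Fix $\delta$ as in Lemma 4.6. Put $\omega(\zeta)=\min\{1,(1-|\zeta|)/\delta\}$ and $\psi=-\omega'$. Then $|\psi|\le1/\delta$ and $\mathbb E\psi(\zeta_x)=0$. Integration by parts in $\zeta_x$ alone gives
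$$\mathbb E_{\zeta_x}[\psi(\zeta_x)Q_{i(x)}]=b\,\mathbb E_{\zeta_x}[\omega(\zeta_x)\alpha_x].\tag{19}$$
Let $N_x$ count the occurrences of $x$ in $\mathbf x$. We use the statistic
$$\Psi=\sum_x\hat\theta_{i(x)}\,\psi(\zeta_x)\,Z_x,$$
with $Z_x$ chosen according to the size of the public sample.

*Case $n\le m$.* Let $U_x$ indicate that neither $x$ nor $x'$ occurs in $\mathbf u$. Put
$$Z_x=U_x\,\mathbb 1\{v_x>\delta\}\,(1-v_x)\Big(\frac{N_x}{v_x}-\frac{N_{x'}}{2-v_x}\Big).$$
The last factor is the score of the private sample with respect to $v_x$. Its product with $\hat\theta_i$ therefore has conditional mean $\partial Q_i/\partial v_x$.

When $U_x=1$, the likelihood of $\mathbf u$ does not involve $v_x$. Given $\mathbf u$ and the other parameters, $v_x$ then still has its prior law. Under that law, every polynomial $g$ satisfies
$$\mathbb E[\mathbb 1\{v>\delta\}(1-v)g'(v)]=\mathbb Eg(v)-g(\delta)=\mathbb E[(1-16\cdot\mathbb 1\{v=\delta\})g(v)].$$
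Combining this with (19), we obtain
$$\mathbb E\Psi=b\,\mathbb E\sum_x(1-c_x)\alpha_x,\tag{20}$$
where $1-c_x=U_x\,\omega(\zeta_x)\,(1-16\cdot\mathbb 1\{v_x=\delta\})$.

Here $|c_x|\le16$, and $c_x=0$ unless $U_x=0$, $|\zeta_x|>1-\delta$, or $v_x=\delta$. The first event has probability at most $n/p\le\delta$. The second has probability $\delta$. On the third, $\rho_X(x)=\delta/(2p)$. Thus $\mathbb E\sum_xc_x^2\rho_X(x)\le384\delta$.

*Case $n>m$.* Put $\pi_x=\mathbb P(N_x>0|v)\le m/(2p)\le\delta$, and
$$Z_x=\mathbb 1\{N_x>0\}-\pi_x .$$
On the event $N_x=0$, the output is independent of $\zeta_x$. Hence $\mathbb E[\hat\theta_{i(x)}\psi(\zeta_x)\mathbb 1\{N_x=0\}]=0$. By (19), identity (20) holds with $1-c_x=(1-\pi_x)\omega(\zeta_x)$. In this case $\mathbb E\sum_xc_x^2\rho_X(x)\le\delta$.

In both cases, Lemma 4.6 gives $\mathbb E\Psi\ge bd/2$.

Now fix the parameters, $\mathbf u$, and any value of $\hat\theta\in[-\Delta,\Delta]^d$. As a function of an independent sample $\mathbf x$, the statistic $\Psi$ is centered, and replacing one input changes it by at most $2\Delta/\delta^2$. The bounded differences inequality gives $\log\mathbb Ee^{t\Psi}\le t^2m\Delta^2/(2\delta^4)$.

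Apply the Donsker–Varadhan inequality to the conditional joint law of $(\hat f,\mathbf x)$ and the product of its marginals. Averaging over $\mathbf u$ and the prior yields
$$t\,\mathbb E\Psi\le\mathbb E\,\mathcal L_\rho(\hat f)+\frac{t^2m\Delta^2}{2\delta^4}\qquad\text{for all }t>0.$$
Optimizing over $t$ and using Lemma 4.5, we conclude that
$$\sup_{\rho\in\mathcal P}\mathcal L_\rho(\hat f)\ge\frac{\delta^4b^2d^2}{8m\Delta^2}\ge c\,D\,\bar n^{-2a}.\qquad\square$$
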